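\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Yf}{Y^{\mathrm f}}
\newcommand{\Yfo}{Y^{\mathrm f,0}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ob}{\overline\Omega}

\begin{document}

\title[Control times with nonnegative state]{Control times for linear reaction-diffusion systems with nonnegative state: from logarithms to towers of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
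We estimate the time needed to steer a linear cooperative reaction-diffusion system onto a free trajectory while its state stays nonnegative. The system has constant coefficients, diagonal diffusion, Neumann conditions and an internal control satisfying the Kalman condition. We make one further assumption, which is automatic if the control matrix is nonnegative or the coupling is irreducible. Controllability is then equivalent to one spectral inequality for each growth rate of the free system. For data with values in $[1,\kappa]$, the worst-case time is $O(\log\kappa)$ if and only if all these inequalities are strict. If $k\geq1$ of them are equalities, it is at least a power of $\kappa$, and at most a tower of $k-1$ exponentials over a power of $\kappa$. Examples show that this height is optimal for every $k$. For irreducible couplings we find the sharp constants in front of the logarithm. Without the further assumption, we characterize by duality the pairs of positive trajectories that can be connected.
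\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be a smooth bounded domain with outward normal $\vec n$, and let $\omega\subset\Omega$ be open and nonempty. For $T>0$, put $\Omega_T=(0,T)\times\Omega$ and $\omega_T=(0,T)\times\omega$. We study the following system of $n\geq2$ equations with $m\geq1$ controls:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_tY-D\Delta Y=AY+BU\one_\omega&\text{in }\Omega_T,\\
\partial_{\vec n}Y=0&\text{on }(0,T)\times\partial\Omega,\\
Y(0,\cdot)=Y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The matrices $D$, $A=(a_{ij})$ and $B$ are real and constant. Let $0=\nu_0<\nu_1\leq\cdots$ be the Neumann eigenvalues of $-\Delta$, and write $[M|B]=(B,MB,\dots,M^{n-1}B)$. \emph{Throughout the paper} we assume that
\begin{gather}
D=\operatorname{diag}(d_1,\dots,d_n),\quad d_i>0,\qquad a_{ij}\geq0\ \text{ for }i\neq j,\label{coop}\\
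\operatorname{rank}\,[A-\nu_jD\,|\,B]=n\quad\text{for all }j\geq0.\label{kalman}
\end{gather}
By \eqref{coop}, the free evolution preserves nonnegativity. Condition \eqref{kalman} characterizes unconstrained controllability to trajectories, which then holds in any time \cite{ABDG}. We ask whether a positive free trajectory can be reached with $Y\geq0$, and above all how long this takes.

For the scalar heat equation, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} proved that such a constraint is compatible with controllability in large time and forces a positive waiting time. Their lower bounds include one that is logarithmic in the ratio of two constant states. Pighin and Zuazua \cite{PZ} treated semilinear equations in two ways. One is a staircase along steady states, inspired by Coron and Tr\'elat \cite{CT}. The other uses dissipation, and it implicitly gives a logarithmic upper bound. Further works deal with finite-dimensional systems \cite{LTZ2}, monostable and bistable equations \cite{RZ}, and fractional diffusion \cite{BWZ}.

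The closest work is that of Lissy and Moreau \cite{LM}, who posed the problem for \eqref{sys}. Their Theorem~2.6 asserts nonnegative controllability in some large time when $D=I_n$ and the spectrum of $A$ lies in the closed right half-plane. For general diagonal $D$ they consider the relaxed constraint $Y\geq-\varepsilon$. They state no estimate of the time in terms of the data. In addition, the spectral hypothesis of their Theorem~2.6 is not sufficient, and has to be replaced (Remark~\ref{rem:LM}).

Our aim is a quantitative theorem with the exact constraint and arbitrary diagonal $D$. The difficulty is that the components of the target may grow at different exponential rates. A correction that is negligible for a fast component can then make a slow one negative.

We deal with the growth rates one after the other. The staircase is built on controlled solutions $e^{\lambda t}v(x)$, and it moves the exponent $\lambda$. The obstructions to the existence of these solutions are adjoint subsolutions that the control does not see, which we call barriers. They play the role of the adjoint eigenvectors in the finite-dimensional theory of conic constraints \cite{Br,AFO,HC}. When a barrier has exactly the rate of the components it acts on, we must remove neutral modes by small corrections. The possibility of doing so is classical for bounded controls \cite{SB}. Here it has to be done under componentwise bounds on the state, and we use the Cayley--Hamilton identity on time windows of geometrically increasing length.

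Our main result, Theorem~\ref{thm:main}, requires an assumption (H), which holds if $B$ is nonnegative or $A$ is irreducible. It gives a necessary and sufficient condition for nonnegative controllability, threshold cases and Jordan blocks included. It also bounds the control time by a logarithm of the data, exponentiated once for each growth rate at threshold. Theorem~\ref{thm:lower} shows that a single threshold rules out logarithmic time, and Theorem~\ref{thm:tower} that the number of exponentials cannot be reduced in general. Theorem~\ref{thm:irr} gives the sharp constants in the logarithmic law for irreducible $A$. When (H) fails we have no time estimate, but Theorem~\ref{thm:general} still characterizes the reachable trajectories.

Section~\ref{sec:main} contains the statements. The controllability results are proved in Section~\ref{sec:proofs1}, and those on the minimal time in Section~\ref{sec:proofs2}. Section~\ref{sec:open} lists open questions.

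\section{Main results}\label{sec:main}

Inequalities between vectors are componentwise, and $\one=(1,\dots,1)$. We work in $X=C(\Ob)^n$ with the maximum norm. Its dual $X^*$ consists of vector measures. For $\xi\in X$, the inequality $\xi_i>0$ is meant at every point of $\Ob$. The largest real part of an eigenvalue of a matrix $M$ is denoted by $s(M)$. We set $\exp_0(x)=x$ and $\exp_{k+1}(x)=e^{\exp_k(x)}$. The positive constants $c,C$ never depend on the initial and target data.

We call $j$ an \emph{ancestor} of $i$ if $(e^A)_{ij}>0$. This means that $j=i$, or that a chain of positive couplings leads from the component $j$ to the component $i$. The matrix $A$ is irreducible if every index is an ancestor of every other one.

The operator $L=D\Delta+A$ with Neumann conditions generates on $X$ a positive $C_0$-semigroup $S(t)$, which is compact for $t>0$. The following standard facts come from the positivity of the Neumann heat kernel and the Dyson series. For $t>0$, $S(t)$ maps $L^1(\Omega)^n$ boundedly into $X$. If $\xi\geq0$, $\xi_j\not\equiv0$ and $j$ is an ancestor of $i$, then $(S(t)\xi)_i>0$. Finally, $(S(t)\xi)_i$ depends only on the components of $\xi$ indexed by ancestors of $i$. We write
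\[
\tilde Y(t)=S(t)Y^0,\qquad \Yf(t)=S(t)\Yfo,\qquad w(t)=S(t)\one=e^{tA}\one .
\]

A \emph{trajectory} is a mild solution of the equation in \eqref{sys}, continuous with values in $X$, whose control is piecewise continuous in time with values in $C(\Ob)^m$ and is supported, locally in time, in a compact subset of $\omega$. Trajectories can be added, translated in time and concatenated. The only controllability result that we borrow is the following.

\begin{proposition}[{Control cost \cite[Proposition 3.1]{LM}}]\label{prop:cost}
Every $\xi\in L^2(\Omega)^n$ is steered to $0$ at time $1$ by a control $U\in C_0^\infty(\omega_1)^m$ such that $\|U\|_{H^q}\leq C_q\|\xi\|_{L^2}$ for all integers $q\geq0$.
\end{proposition}

For $\xi\in X$, let $\cN\xi$ be the corresponding trajectory, extended by zero after time $1$. By Sobolev embedding,
\begin{equation}\label{N}
\cN\xi(0)=\xi,\qquad\cN\xi(t)=0\ \text{ for }t\geq1,\qquad\|\cN\xi(t)\|\leq C_0\|\xi\|.
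\end{equation}

\subsection{Results on nonnegative controllability}

\begin{definition}[Control times]
For nonnegative $Y^0,\Yfo\in L^2(\Omega)^n$, let $\bar T(Y^0,\Yf)\in[0,+\infty]$ be the infimum of the times $T$ for which some $U\in C_0^\infty(\omega_T)^m$ gives a solution of \eqref{sys} with
\[
Y(T)=\Yf(T),\qquad Y(t)\geq0\quad\text{for all }t\in[0,T].
\]
For $\kappa\geq2$, let $\cT(\kappa)$ be the supremum of $\bar T(Y^0,\Yf)$ over all $Y^0,\Yfo\in X$ whose components take their values in $[1,\kappa]$.
\end{definition}

Let $A_i$ be the principal submatrix of $A$ indexed by the ancestors of $i$. The number $s_i=s(A_i)$ is the growth rate of the $i$th component (Lemma~\ref{lem:growth}). We call \emph{levels} the distinct values
\[
s(A)=\sigma_1>\sigma_2>\dots>\sigma_r
\]
of the $s_i$. We put $J_l=\{i:s_i\leq\sigma_l\}$ and $J_{r+1}=\emptyset$. Thus $J_1=\{1,\dots,n\}$. Each $J_l$ contains the ancestors of its elements, because $A_i$ is block triangular with diagonal block $A_j$ when $j$ is an ancestor of $i$.

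\begin{definition}[Barriers]
Let $J\subset J_1$ and $\lambda\in\R$. A \emph{$J$-barrier of rate $\lambda$} is a nonzero $\phi\in X^*$ for which there is $\mu\in X^*$, with $\mu\geq0$ and $\mu_i=0$ for $i\notin J$, such that
\[
\langle\phi,(L-\lambda)v\rangle=\langle\mu,v\rangle\quad\text{for }v\in\operatorname{dom}L,\qquad
\langle\phi,Bu\rangle=0\quad\text{for }u\in C_c(\omega)^m .
\]
A \emph{barrier} is a $J_1$-barrier.
\end{definition}

In other words, $D\Delta\phi+A^*\phi-\lambda\phi=\mu\geq0$ with Neumann conditions, and $B^*\phi=0$ in $\omega$. With $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, define
\begin{align*}
\Lambda_l&=\sup\{\lambda\leq\sigma_1:\text{there is a $J_l$-barrier of rate }\lambda\},\qquad1\leq l\leq r,\\
\Lambda_+&=\inf\{\lambda\in\R:\text{there is a barrier $\phi\leq0$ of rate }\lambda\}.
\end{align*}
We say that the level $\sigma_l$ is \emph{critical} if $\Lambda_l=\sigma_l$. Our additional assumption is
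\begin{equation}\tag{H}
\Lambda_+>\sigma_1 .
\end{equation}
A nonpositive barrier defines a weighted mass that cannot grow faster than $e^{\lambda t}$ along nonnegative trajectories. Assumption (H) asks that such limitations begin strictly above the free growth rate.

\begin{proposition}\label{prop:H}
Assumption {\rm(H)} holds in each of the following cases.
\begin{enumerate}
\item There is only one level. This is so if $A$ is irreducible.
\item There is no nonzero $\rho\in\R^n$ with $\rho\geq0$ and $B^*\rho=0$ whose support contains the ancestors of its elements. This is so if $B$ has nonnegative entries. In this case $\Lambda_+=+\infty$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Controllability and control time]\label{thm:main}
Assume \eqref{coop}, \eqref{kalman} and {\rm(H)}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\bar T(Y^0,\Yf)<+\infty$ for all nonnegative $Y^0,\Yfo\in L^2(\Omega)^n$ with no identically zero component.
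\item[(ii)] $\Lambda_l\leq\sigma_l$ for $l=1,\dots,r$.
\end{enumerate}
If they hold and $k$ is the number of critical levels, then
\begin{equation}\label{upper}
\cT(\kappa)\leq\exp_k(C\log\kappa)\qquad\text{for all }\kappa\geq2 .
\end{equation}
\end{theorem}

The bound is $C\log\kappa$ for $k=0$, $\kappa^C$ for $k=1$, $e^{\kappa^C}$ for $k=2$, and so on.

\begin{remark}\label{rem:LM}
Replacing $A$ by $A-\sigma I_n$ multiplies states and controls by $e^{-\sigma t}$. It subtracts $\sigma$ from all rates, and changes neither our hypotheses nor $\bar T$. Hence the location of the spectrum in the right half-plane cannot ensure (i), and \cite[Theorem 2.6]{LM} does not hold as stated.

For an explicit case, add $I_2$ to the coupling matrix of \cite[Remark 2.11]{LM}:
\[
D=I_2,\qquad A=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The hypotheses of that theorem hold. The first component of a nonnegative solution starting from $(3,1)$ has mean at least $3e^t$. That of the free solution starting from $(1,1)$ equals $2e^t-1$, so the two never meet. The gap is a missing factor $e^{T_0A}$ in the proof of \cite[Lemma 3.3]{LM}. It does not affect Proposition~\ref{prop:cost}.
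\end{remark}

Without (H), or for a single pair of data, we use barriers that depend on time. A \emph{moving barrier} is a map $\varphi:(0,\infty)\to X^*$ for which there is a nonzero vector Radon measure $\mu\geq0$ on $(0,\infty)\times\Ob$ such that
\begin{equation}\label{moving}
\langle\varphi(t'),Y(t')\rangle-\langle\varphi(t),Y(t)\rangle=\int_{(t,t']\times\Ob}Y\cdot d\mu
\end{equation}
for all $0<t<t'$ and all trajectories $Y$ on $[t,t']$. This is the transposed form of $\partial_t\varphi+D\Delta\varphi+A^*\varphi=\mu$, with $B^*\varphi=0$ in $\omega$.

\begin{theorem}[General case]\label{thm:general}
Assume only \eqref{coop} and \eqref{kalman}. Let $Y^0,\Yfo\in L^2(\Omega)^n$ be nonnegative, with no identically zero component. Then $\bar T(Y^0,\Yf)<+\infty$ if and only if every moving barrier satisfies
\begin{equation}\label{pair}
\lim_{t\to0^+}\langle\varphi(t),\tilde Y(t)\rangle<\lim_{t\to+\infty}\langle\varphi(t),\Yf(t)\rangle .
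\end{equation}
\end{theorem}

Both limits exist in $[-\infty,+\infty]$, since the two functions are nondecreasing by \eqref{moving}.

\subsection{Growth of the minimal time}

We turn to the sharpness of \eqref{upper}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume \eqref{coop}, \eqref{kalman} and {\rm(H)}, and let $1\leq l\leq r$.
\begin{enumerate}
\item If $\Lambda_l>\sigma_l$, then $\cT(\kappa)=+\infty$ for large $\kappa$.
\item If $\Lambda_l=\sigma_l$, then $\cT(\kappa)\geq c\kappa^{1/n}$ for large $\kappa$.
\item If $-\infty<\Lambda_l<\sigma_l$, then $\liminf_{\kappa\to\infty}\cT(\kappa)/\log\kappa\geq1/(\sigma_l-\Lambda_l)$.
\end{enumerate}
Moreover, $\Lambda_1>-\infty$ whenever $\Omega\setminus\overline\omega\neq\emptyset$.
\end{theorem}

Under (H), therefore, $\cT(\kappa)=O(\log\kappa)$ if and only if $\Lambda_l<\sigma_l$ for every $l$. This order is exact if $\Omega\setminus\overline\omega\neq\emptyset$. In all other cases $\cT$ grows at least like a power.

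\begin{theorem}[Optimality of the tower]\label{thm:tower}
For any $\Omega$, $\omega$ and $k\geq1$, there is a system \eqref{sys} with $n=3k-1$, $m=k$ and $D=I_n$ that satisfies \eqref{coop}, \eqref{kalman} and {\rm(H)}, has $k$ levels, all of them critical, and for which
\[
\exp_{k-1}(c\kappa)\leq\cT(\kappa)\leq\exp_{k-1}(\kappa^C)\qquad\text{for large }\kappa .
\]
\end{theorem}

In these examples the eigenvalues of $A$ are nonnegative, so they lie within the setting of \cite[Theorem 2.6]{LM}.

Suppose now that $A$ is irreducible. Let $p>0$ and $p^*>0$ be eigenvectors of $A$ and $A^*$ for the eigenvalue $\sigma_1$. Define the mass $\mathcal M(Y)=\int_\Omega p^*\cdot Y$, normalized by $\mathcal M(p)=1$. For $\eta>0$, let $\Theta(\eta)$ be the supremum of $\bar T(Y^0,\Yf)$ over \emph{all} nonzero nonnegative $Y^0,\Yfo\in L^2(\Omega)^n$ with $\mathcal M(\Yfo)=\eta\,\mathcal M(Y^0)$.

\begin{theorem}[Irreducible coupling]\label{thm:irr}
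Assume \eqref{coop} and \eqref{kalman}, and let $A$ be irreducible. Then $\Lambda_1<\sigma_1<\Lambda_+$, and $\Theta(\eta)\leq C(1+|\log\eta|)$ for all $\eta>0$. With the convention $1/\infty=0$,
\[
\lim_{\eta\to0}\frac{\Theta(\eta)}{|\log\eta|}=\frac1{\sigma_1-\Lambda_1},\qquad
\lim_{\eta\to\infty}\frac{\Theta(\eta)}{\log\eta}=\frac1{\Lambda_+-\sigma_1}.
\]
\end{theorem}

When the control acts on one species only, the regime can be read from $A$.

\begin{corollary}\label{cor:one}
Assume \eqref{coop} and \eqref{kalman}, with $m=1$ and $B=(1,0,\dots,0)^*$. Let $A'$ be obtained from $A$ by deleting its first row and column. For large $\kappa$:
\begin{enumerate}
\item if $s(A')<s(A)$, then $\cT(\kappa)\leq C\log\kappa$;
\item if $s(A')=s(A)=s_1$, then $c\kappa^{1/n}\leq\cT(\kappa)\leq\kappa^C$;
\item if $s_1<s(A)$, then $\cT(\kappa)=+\infty$.
\end{enumerate}
\end{corollary}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proofs1}

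We use the Perron--Frobenius theory of quasipositive matrices \cite{BP} and the spectral decomposition of compact semigroups \cite{EN}. The first lemma is classical.

\begin{lemma}\label{lem:growth}
There are integers $0\leq q_i\leq n-1$ such that, for $t\geq0$ and $\xi\in X$,
\[
c(1+t)^{q_i}e^{s_it}\leq w_i(t)\leq C(1+t)^{q_i}e^{s_it},\qquad|(S(t)\xi)_i|\leq\|\xi\|\,w_i(t).
\]
\end{lemma}

\begin{proof}
The function $w_i$ is a component of $e^{tA_i}\one$. Since $A_i$ is quasipositive, its eigenvalues other than $s_i$ have real part less than $s_i$. So $e^{-s_it}w_i(t)$ is a polynomial of degree at most $n-1$, up to a term tending to zero. Let $\zeta$ be an eigenvector of $A_i$ for $s_i$ with $0\leq\zeta\leq\one$. Then $\zeta_i=e^{-s_i}(e^{A_i}\zeta)_i>0$ and $w_i(t)\geq e^{s_it}\zeta_i$. This gives the two-sided bound. The last inequality follows from the positivity of $S(t)$.
\end{proof}

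The next lemma, in the spirit of \cite[Lemma 5.1]{PZ}, lets us ignore the smoothness of the controls.

\begin{lemma}\label{lem:smooth}
Let $Y^0,\Yfo\geq0$ and $0\leq t_0<T$. If a trajectory $Y>0$ on $[t_0,T]$ joins $\tilde Y(t_0)$ to $\Yf(T)$, then $\bar T(Y^0,\Yf)\leq T+1$.
\end{lemma}

\begin{proof}
Use no control before $t_0$. Approximate the control of $Y$ in $L^1(t_0,T;C(\Ob)^m)$ by one in $C_0^\infty((t_0,T)\times\omega)^m$. The new state is uniformly close to $Y$, hence positive. It ends at $\Yf(T)+\xi$ with $\|\xi\|$ as small as we wish. Continue with $\Yf(t)+\cN\xi(t-T)$, which is positive on $[T,T+1]$ for small $\xi$.
\end{proof}

If $Y$ is a trajectory on $[0,T]$ with control $U$, then $v=\int_0^Te^{-\lambda t}Y\,dt$ belongs to $\operatorname{dom}L$, and
\begin{equation}\label{laplace}
e^{-\lambda T}Y(T)-Y(0)=(L-\lambda)v+B\int_0^Te^{-\lambda t}U\,dt .
\end{equation}
A barrier $\phi$ of rate $\lambda$ therefore satisfies
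\begin{equation}\label{dual}
e^{-\lambda T}\langle\phi,Y(T)\rangle-\langle\phi,Y(0)\rangle=\int_0^Te^{-\lambda t}\langle\mu,Y(t)\rangle\,dt .
\end{equation}
Taking $Y=\cN\xi$ gives, locally uniformly in $\lambda$,
\begin{equation}\label{obs}
\|\phi\|\leq C\|\mu\|,\qquad\text{and in particular }\mu\neq0 .
\end{equation}
Taking $Y=S(\cdot)\xi$ with $\xi\geq0$ and letting $T\to\infty$ shows that every barrier of rate $\lambda>\sigma_1$ is nonpositive. Consequently,
\begin{equation}\label{free}
\text{no $J_l$-barrier has its rate in }(\Lambda_l,\Lambda_+).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:H}]
(1) A nonpositive barrier is also a barrier for every larger rate. So if (H) fails, each $\lambda\in(\sigma_1,\sigma_1+1)$ is the rate of a barrier $\phi\leq0$. Since $r=1$, we have $w(t)\geq ce^{\sigma_1t}\one$. By \eqref{dual} and \eqref{obs},
\[
C\|\mu\|\geq-\langle\phi,\one\rangle=\int_0^\infty e^{-\lambda t}\langle\mu,w(t)\rangle\,dt\geq\frac{c\|\mu\|}{\lambda-\sigma_1}.
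\]
This is impossible for $\lambda$ close to $\sigma_1$.

(2) Let $\phi\leq0$ be a barrier of rate $\lambda$. Fix a nonzero $\chi\geq0$ in $C_c(\omega)$ and set $\rho_j=-\langle\phi,\chi e_j\rangle\geq0$, where $(e_j)$ is the canonical basis. Then $B^*\rho=0$. By \eqref{dual},
\[
\rho_j\geq-e^{-\lambda}\langle\phi,S(1)(\chi e_j)\rangle,
\]
and the right-hand side is positive whenever $j$ is an ancestor of some $i$ with $\phi_i\neq0$. Hence $\rho\neq0$, and its support contains the ancestors of its elements. This contradicts the hypothesis, so $\Lambda_+=+\infty$.

Finally, suppose that $B$ is nonnegative and that such a vector $\rho$ exists. The rows of $B$ indexed by its support vanish. The corresponding components are then independent of the control, and they remain positive if $Y^0=\one$. This contradicts Proposition~\ref{prop:cost}.
\end{proof}

We now introduce the steps of the staircase. A \emph{$J$-profile of rate $\lambda$} is a function $v\in\operatorname{dom}L$ such that $(\lambda-L)v=Bu$ for some $u\in C_c(\omega)^m$, and $v_i>0$ for all $i\in J$. Then $e^{\lambda t}v$ is a trajectory.

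\begin{lemma}\label{lem:alt}
There is a $J$-profile of rate $\lambda$ if and only if there is no $J$-barrier of rate $\lambda$. If $v$ is such a profile, then for $\lambda'$ near $\lambda$ there is a $J$-profile $v'$ of rate $\lambda'$ with $\|v'-v\|\leq C|\lambda'-\lambda|$. In particular, the supremum defining $\Lambda_l$ is attained if it is finite.
\end{lemma}

\begin{proof}
Apply \eqref{laplace} to $\cN f$. For every $f\in X$ we obtain $\hat v\in\operatorname{dom}L$ and $\hat u\in C_c(\omega)^m$ with
\begin{equation}\label{inverse}
(\lambda-L)\hat v-B\hat u=f,\qquad\|\hat v\|\leq C_0e^{|\lambda|}\|f\|.
\end{equation}

If a profile $v$ and a barrier $\phi$ both exist, then $\langle\mu,v\rangle=-\langle\phi,Bu\rangle=0$. This forces $\mu=0$, contrary to \eqref{obs}.

Suppose that there is no profile. The subspace $V=\{v\in\operatorname{dom}L:(\lambda-L)v\in BC_c(\omega)^m\}$ does not meet the open convex cone $\{\xi\in X:\xi_i>0\text{ for }i\in J\}$. By the Hahn--Banach theorem, some nonzero $\mu\geq0$, with $\mu_i=0$ for $i\notin J$, vanishes on $V$. Set $\langle\phi,f\rangle=-\langle\mu,\hat v\rangle$, where $(\hat v,\hat u)$ is any solution of the equation in \eqref{inverse}. Two choices of $\hat v$ differ by an element of $V$. So $\phi$ is well defined and linear, and it is bounded by \eqref{inverse}. The choices $(\hat v,\hat u)=(-v,0)$ and $(0,-u)$ give the two identities defining a barrier. Also $\phi\neq0$, because $\mu\neq0$ and $\operatorname{dom}L$ is dense.

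For the second claim, solve \eqref{inverse} at $\lambda'$ with $f=v$, and take $v'=v-(\lambda'-\lambda)\hat v$. It follows that the rates of $J$-barriers form a closed set.
\end{proof}

\begin{lemma}[Staircase in the exponent]\label{lem:stair}
Let $I$ be an interval containing no rate of a $J$-barrier, and let $v,v'$ be $J$-profiles with rates in $I$. Some trajectory whose components in $J$ are positive joins $v$ to a positive multiple of $v'$ in finite time.
\end{lemma}

\begin{proof}
Call two profiles equivalent if the conclusion holds in both directions. By concatenation and scaling, this is an equivalence relation. Fix a profile $v$ of rate $\lambda$. Let $v'$ be a profile of rate $\lambda'$ with $|\lambda'-\lambda|\leq1$. If $\|v'-v\|$ is small enough, the trajectories
\[
e^{\lambda't}v'+\cN(v-v')(t)\qquad\text{and}\qquad e^{\lambda t}v+\cN(v'-v)(t)
\]
have positive components in $J$ on $[0,1]$. So $v$ and $v'$ are equivalent. The profiles of a given rate form a convex set, hence lie in a single class. By Lemma~\ref{lem:alt}, this class is defined for every rate in $I$ and is locally constant. It is therefore constant on $I$.
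\end{proof}

The next lemma treats one level, and is the heart of the proof. By Remark~\ref{rem:LM} we may normalize this level to $\sigma_l=0$. For $i\in J_l$, put
\[
h_i(t)=(1+t)^{q_i}\ \text{ if }s_i=0,\qquad h_i(t)=1\ \text{ if }s_i<0 .
\]
These functions are nondecreasing and at least $1$. Moreover $w_i\leq Ch_i$, and $w_i\geq ch_i$ if $s_i=0$.

\begin{lemma}[Descent to one level]\label{lem:descent}
Assume {\rm(H)}, condition {\rm(ii)} of Theorem~\ref{thm:main}, and $\sigma_l=0$. Let $v$ be a $J_l$-profile of rate $\gamma\in(0,\Lambda_+)$. There is $K>0$ such that, for every $\beta\in(0,\frac12]$, some trajectory $Z$ on $[0,\infty)$ satisfies
\[
Z(0)=v,\qquad\|Z(t)\|\leq Ke^{\gamma t},\qquad Z_i(t)\geq-\beta h_i(t)\quad\text{for }i\in J_l,
\]
and vanishes for $t\geq T_\beta$. Here $T_\beta=K\log(1/\beta)$ if $\Lambda_l<0$, and $T_\beta=\beta^{-K}$ if $\Lambda_l=0$.
\end{lemma}

\begin{proof}
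Suppose first that $\Lambda_l<0$, and fix $\lambda\in(\Lambda_l,0)$. By \eqref{free} and Lemmas~\ref{lem:alt} and~\ref{lem:stair}, we can go from $v$ to a $J_l$-profile $v'$ of rate $\lambda$, with positive components in $J_l$. Follow $e^{\lambda t}v'$ until the norm is at most $\beta/C_0$, and finish with $\cN$. This trajectory has the required properties.

Suppose now that $\Lambda_l=0$. Write $X=X_u\oplus X_c\oplus X_s$, where the three invariant subspaces correspond to the eigenvalues of $L$ with positive, zero and negative real part. The first two are finite-dimensional, so $S(t)$ is defined on them for $t<0$. The semigroup is exponentially stable on $X_s$. Since $0$ is an eigenvalue of $A$, we have $N:=\dim X_c\geq1$.

For $\zeta\in X$, set
\[
\cE\zeta(t)=S(t)\zeta-\cN\zeta(t)\ \text{ for }t\geq0,\qquad\cE\zeta(t)=0\ \text{ for }t\leq0 .
\]
This is a trajectory, equal to $S(t)\zeta$ for $t\geq1$. For $\zeta\in X_c\oplus X_s$ and $t\geq0$, Lemma~\ref{lem:growth} and \eqref{N} give
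\begin{equation}\label{inj}
|(\cE\zeta)_i(t)|\leq C\|\zeta\|h_i(t)\quad\text{for }i\in J_l,\qquad\|\cE\zeta(t)\|\leq C\|\zeta\|e^{\gamma t}.
\end{equation}

\emph{Step 1: removal of the unstable modes.} If $\zeta\in X_u$ and $i\in J_l$, then $|\zeta_i|\leq\|S(-t)\zeta\|\,w_i(t)\to0$ as $t\to\infty$. So the elements of $X_u$ have zero components in $J_l$.

Choose $\delta\in(0,\gamma)$ smaller than the real part of every eigenvalue of $L$ on $X_u$. By \eqref{free} and Lemmas~\ref{lem:alt} and~\ref{lem:stair}, we go from $v$ to a $J_l$-profile $v'$ of rate $\delta$. Let $v'_u$ be its projection on $X_u$. The vector $\zeta=e^{\delta\tau}S(-\tau)v'_u$ tends to $0$ as $\tau\to\infty$. The components in $J_l$ of the trajectory $e^{\delta t}v'-\cE\zeta(t)$ are those of $e^{\delta t}v'+\cN\zeta(t)$. They are therefore positive if we fix $\tau\geq1$ large enough. At time $\tau$, this trajectory reaches
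\[
\xi=e^{\delta\tau}(v'-v'_u)=\xi_c+\xi_s\in X_c\oplus X_s,\qquad\xi_i>0\quad\text{for }i\in J_l .
\]
None of this depends on $\beta$. As the $h_i$ are nondecreasing, we may reset the time to $0$ and start from $\xi$.

\emph{Step 2: a margin for the slower components.} If $l<r$, then $\Lambda_{l+1}\leq\sigma_{l+1}<0<\Lambda_+$, so there is a $J_{l+1}$-profile $y$ of rate $0$. If $l=r$, take $y=0$. Since $J_l$ contains the ancestors of its elements, $(S(t)\xi)_i\geq cw_i(t)$ for $i\in J_l$. After multiplying $y$ by a small positive constant, the trajectory $R(t)=S(t)\xi+y$ satisfies
\begin{equation}\label{margin}
R_i(t)\geq ch_i(t)\quad\text{for }i\in J_l,\qquad\|R(t)\|\leq Ce^{\gamma t},
\end{equation}
and $R-\cN y$ has nonnegative components in $J_l$ on $[0,1]$. The lower bound in \eqref{margin} comes from $S(t)\xi$ if $s_i=0$, and from $y$ if $s_i<0$. We follow $R-\cN y$ from $\xi$ to $R(1)$.

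\emph{Step 3: a copy of $R$ can be created at any later time.} Let $\tau\geq1$. The eigenvalues of $S(-\tau)|_{X_c}$ have modulus $1$. Hence the coefficients of its characteristic polynomial have modulus at most $2^N$, and the constant one has modulus $1$. The Cayley--Hamilton theorem gives real numbers $c_j=c_j(\tau)$ with
\[
\mathrm{Id}=\sum_{j=1}^Nc_jS(-j\tau)\quad\text{on }X_c,\qquad|c_j|\leq2^N .
\]
For $t\geq\tau$, define the trajectory
\[
Q_\tau(t)=\sum_{j=1}^Nc_j\,\cE\xi_c(t-j\tau)+\cE\big(S(\tau)\xi_s\big)(t-\tau)+y-\cN y(t-\tau).
\]
Then $Q_\tau(\tau)=0$, and $Q_\tau(t)=R(t)$ for $t\geq(N+1)\tau$. The vectors $S(\tau)\xi_s$ are bounded. By \eqref{inj} and \eqref{margin}, there are constants $C_1$ and $C_2\geq2$, \emph{independent of $\tau$}, such that
\begin{equation}\label{copy}
|(Q_\tau)_i(t)|\leq C_1h_i(t)\leq C_2R_i(t)\quad\text{for }i\in J_l,\qquad\|Q_\tau(t)\|\leq C_1e^{\gamma t}.
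\end{equation}

\emph{Step 4: iteration.} Put $\tau_j=(N+1)^j$ and $\theta=1-1/C_2$. Let $j_*$ be the least integer $j\geq0$ with $C_1\theta^j\leq\beta$. On $[\tau_j,\tau_{j+1}]$, set
\[
Z=\theta^j\big(R-C_2^{-1}Q_{\tau_j}\big)\quad\text{if }j<j_*,\qquad
Z=\theta^{j}\big(R-Q_{\tau_j}\big)\quad\text{if }j=j_* .
\]
These pieces fit together, start from $R(1)$ and end at $0$. By \eqref{copy}, the components in $J_l$ are nonnegative on all the intervals but the last. On the last one they are at least $-\beta h_i$. The norm is at most $Ce^{\gamma t}$ throughout. Finally $j_*\leq C\log(1/\beta)$, so the total time is at most $\beta^{-K}$ for $K$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (ii). We prove \eqref{upper}. Let $Y^0,\Yfo\in X$ take their values in $[1,\kappa]$, so that $\Yf\geq w$.

\emph{Step 1: the intermediate targets.} Fix $\sigma_0\in(\sigma_1,\Lambda_+)$. For $0\leq l<r$ we have $\Lambda_{l+1}<\sigma_l<\Lambda_+$, so there is a $J_{l+1}$-profile $v_l$ of rate $\sigma_l$. Let $K_l\geq\|v_l\|$ be the constant that Lemma~\ref{lem:descent} gives for $v_l$ at the level $\sigma_{l+1}$. Put $v_r=0$. By Lemma~\ref{lem:growth}, we can fix $\varepsilon>0$ such that $\varepsilon v_0\leq\one$ and
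\begin{equation}\label{eps}
\varepsilon K_le^{\sigma_lt}\leq\tfrac14w_i(t)\qquad\text{for }t\geq0,\quad0\leq l<r,\quad i\notin J_{l+1}.
\end{equation}
For $0\leq l\leq r$, the trajectories $W_l(t)=\Yf(t)+\varepsilon e^{\sigma_lt}v_l$ then satisfy
\begin{equation}\label{W}
W_l(t)\geq\tfrac34w(t),\qquad W_l(t)\geq ce^{\sigma_lt}\one .
\end{equation}
We shall reach $W_0,W_1,\dots,W_r=\Yf$ in turn, with a positive state.

\emph{Step 2: from $Y^0$ to $W_0$.} Follow the positive trajectory
\[
S(t)(Y^0-\varepsilon v_0)+\varepsilon e^{\sigma_0t}v_0=W_0(t)+S(t)\zeta,\qquad\zeta=Y^0-\varepsilon v_0-\Yfo .
\]
We have $\|S(t)\zeta\|\leq C\kappa(1+t)^ne^{\sigma_1t}$ and $\sigma_1<\sigma_0$. Take $\tau=C\log\kappa$ with $C$ large. By \eqref{N} and \eqref{W}, the trajectory $W_0(t)+\cN(S(\tau)\zeta)(t-\tau)$ is positive on $[\tau,\tau+1]$. So we reach $W_0$ at a time $t_0\leq C\log\kappa$.

\emph{Step 3: from $W_{l-1}$ to $W_l$.} Suppose that $W_{l-1}$ is reached at time $t_{l-1}$. By following it further, we may assume that $t_{l-1}$ exceeds any fixed constant. Normalize $\sigma_l=0$, and let $\gamma>0$ be the resulting value of $\sigma_{l-1}$.

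Put $\tau=t_{l-1}+1$. On $[t_{l-1},\tau]$, follow
\[
W_{l-1}(t)+\varepsilon\big(v_l-\cN v_l(t-t_{l-1})\big).
\]
This trajectory is positive, since its first term is at least $ce^{\gamma t}\one$ and its second term is bounded. It ends at $W_l(\tau)+\varepsilon e^{\gamma\tau}v_{l-1}$. Continue with
\[
Y(t)=W_l(t)+\varepsilon e^{\gamma\tau}Z(t-\tau),
\]
where $Z$ is given by Lemma~\ref{lem:descent} for $v=v_{l-1}$. If $i\notin J_l$, then \eqref{eps} and \eqref{W} give $Y_i\geq\frac12w_i$. If $i\in J_l$, then \eqref{W} gives $(W_l)_i\geq c_1h_i$ for some constant $c_1>0$, whence
\[
Y_i(t)\geq(c_1-\varepsilon\beta e^{\gamma\tau})h_i(t).
\]
Choose $\beta=c_1e^{-\gamma\tau}/(2\varepsilon)$, which is at most $\frac12$ because $\tau$ is large. Then $Y>0$, and $W_l$ is reached at time $t_l=\tau+T_\beta$. Thus
\[
t_l\leq Ct_{l-1}\ \text{ if $\sigma_l$ is not critical},\qquad t_l\leq e^{Ct_{l-1}}\ \text{ if it is}.
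\]

\emph{Step 4: conclusion.} Composing these bounds and enlarging $C$, we get $t_r+1\leq\exp_k(C\log\kappa)$. Lemma~\ref{lem:smooth} yields \eqref{upper}. For data as in (i), the functions $\tilde Y(1)$ and $\Yf(1)$ are continuous and positive. After multiplication by a common constant, they take their values in some $[1,\kappa]$. Hence $\bar T(Y^0,\Yf)\leq1+\cT(\kappa)$, and (i) holds.

\emph{Step 5: necessity.} We no longer assume (ii). Suppose that $\Lambda_l$ is finite, and let $\phi$ be a $J_l$-barrier of rate $\Lambda_l$. Since $\Lambda_l\leq\sigma_1<\Lambda_+$, it is not nonpositive. So there is $\xi\in X$ with $0\leq\xi\leq\one$ and $\langle\phi,\xi\rangle>0$. Take $\Yfo=\one$ and $Y^0=\one+(\kappa-1)\xi$. Let a nonnegative trajectory $Y$ join $Y^0$ to $w(T)$ in time $T$. Subtracting the identities \eqref{dual} for $w$ and for $Y$, we get
\begin{equation}\label{low}
(\kappa-1)\langle\phi,\xi\rangle=\int_0^Te^{-\Lambda_lt}\langle\mu,w-Y\rangle\,dt\leq C\int_0^T(1+t)^{n-1}e^{(\sigma_l-\Lambda_l)t}\,dt .
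\end{equation}
We used Lemma~\ref{lem:growth} and the fact that $\mu_i=0$ for $i\notin J_l$. If $\Lambda_l>\sigma_l$, the right-hand side is bounded independently of $T$. Then $\bar T(Y^0,\Yf)=+\infty$ for large $\kappa$, and (i) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Both $\tilde Y$ and $\Yf$ are continuous and positive on $(0,\infty)\times\Ob$. Let $Y$ be any trajectory on $(0,\infty)$ that equals $\tilde Y$ for small $t$ and $\Yf$ for large $t$. By \eqref{moving}, inequality \eqref{pair} is equivalent to $\int Y\cdot d\mu>0$.

Suppose that $\bar T(Y^0,\Yf)<+\infty$. Then there is such a trajectory $Y\geq0$, equal to $\tilde Y$ on some $(0,t_0]$ and to $\Yf$ on some $[T,\infty)$. If $\int Y\cdot d\mu=0$, then $\mu$ is carried by $(t_0,T)\times\Ob$. Applying \eqref{moving} to $\cN\xi(\cdot-t)$ gives $\varphi(t)=0$ for $t\geq T$. The two limits in \eqref{pair} are then $-\int\tilde Y\cdot d\mu<0$ and $0$. This contradicts the fact that their difference is $\int Y\cdot d\mu=0$. Hence \eqref{pair} holds.

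Conversely, suppose that $\bar T(Y^0,\Yf)=+\infty$. Using $\cN$, fix a trajectory $Y$, with no sign condition, equal to $\tilde Y$ on $(0,1]$ and to $\Yf$ on $[2,\infty)$. For $j\geq3$, let $V_j$ be the space of trajectories on $I_j=[1/j,j]$ that vanish at both ends. By Lemma~\ref{lem:smooth}, $Y+V_j$ does not meet the open cone of positive functions in $C(I_j\times\Ob)^n$. The Hahn--Banach theorem gives a nonzero measure $\mu_j\geq0$ on $I_j\times\Ob$ that annihilates $V_j$ and satisfies $\int Y\cdot d\mu_j\leq0$.

Since $Y>0$ for $t\notin[1,2]$, the measure $\mu_j$ charges $[1,2]\times\Ob$. Normalize its mass on this set to $1$. Then $\int_{t\notin[1,2]}Y\cdot d\mu_j\leq C$, so the $\mu_j$ are locally bounded on $(0,\infty)\times\Ob$. A subsequence converges vaguely to a measure $\mu\geq0$, whose mass on the compact set $[1,2]\times\Ob$ is at least $1$. Let $\chi\in C_c(0,\infty)$ satisfy $0\leq\chi\leq1$, with $\chi=1$ on $[1,2]$. Then $\int\chi Y\cdot d\mu_j\leq0$. Letting $j\to\infty$ and then $\chi\uparrow1$ gives $\int Y\cdot d\mu\leq0$.

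The measure $\mu$ annihilates every trajectory with compact support in $(0,\infty)$. We may therefore define
\[
\langle\varphi(t),\xi\rangle=-\int_{(t,\infty)\times\Ob}Z\cdot d\mu,
\]
where $Z$ is any trajectory on $[t,\infty)$ that starts from $\xi$ and vanishes for large times. Indeed, the difference of two such trajectories extends by zero to one with compact support. By \eqref{N}, $\varphi(t)\in X^*$, and \eqref{moving} follows by concatenation. So $\varphi$ is a moving barrier that violates \eqref{pair}.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:tower} and \ref{thm:irr}}\label{sec:proofs2}

The first theorem follows from a single barrier. The second needs a mechanism by which a delay at one level creates an exponentially large excess at the next.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The integral on the right of \eqref{low} is at most $C$, $C(1+T)^n$ or $C(1+T)^{n-1}e^{(\sigma_l-\Lambda_l)T}$ in the three cases respectively. This proves (1)--(3).

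For the last claim, take a ball compactly contained in $\Omega\setminus\overline\omega$. Let $g\geq0$ be its first Dirichlet eigenfunction, extended by zero, and $\nu>0$ the eigenvalue. Then $\Delta g+\nu g$ is a nonnegative surface measure. Since $a_{1j}\geq0$ for $j\neq1$, the function $(g,0,\dots,0)$ is a barrier of rate $a_{11}-d_1\nu\leq\sigma_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tower}]
We take $D=\alpha I_n$ with $\alpha\geq1$ and $\alpha\nu_1>k$. Dividing $D$ and $A$ by $\alpha$ afterwards gives $D=I_n$ and multiplies all times by $\alpha$. Put $\sigma_l=k-l$, and consider
\begin{equation}\label{example}
\left\{\begin{array}{ll}
(\partial_t-\alpha\Delta)f_l=\sigma_lf_l+y_l+z_l,&1\leq l\leq k,\\
(\partial_t-\alpha\Delta)y_l=\sigma_ly_l+y_{l+1}+u_l\one_\omega,&1\leq l\leq k,\\
(\partial_t-\alpha\Delta)z_l=-u_l\one_\omega,&1\leq l<k,
\end{array}\right.
\end{equation}
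with the convention $z_k=y_{k+1}=0$. The coupling matrix is nonnegative, and triangular after reordering. The components $f_l$ and $y_l$ have growth rate $\sigma_l$, and the $z_l$ have growth rate $0=\sigma_k$. So the levels are the numbers $\sigma_l$.

\emph{Step 1: the hypotheses.} Denote by $F_l,G_l,H_l$ the components of $\phi\in X^*$ dual to $f_l,y_l,z_l$. Set $G_0=0$ and $P=\alpha\Delta-\lambda$. The components of $\mu$ are
\begin{equation}\label{adj}
(P+\sigma_l)F_l,\qquad(P+\sigma_l)G_l+F_l+G_{l-1},\qquad PH_l+F_l,
\end{equation}
the last one only for $l<k$. The condition $B^*\phi=0$ reads $G_l=H_l$ for $l<k$, and $G_k=0$.

For the Hautus test, let $P,F_l,G_l,H_l$ be complex numbers such that $B^*\phi=0$ and all the expressions \eqref{adj} vanish. If $l<k$ and $G_{l-1}=0$, the difference of the last two expressions gives $\sigma_lG_l=0$. Hence $G_l=H_l=F_l=0$. By induction this holds for all $l<k$, and then $G_k=F_k=0$. As $D$ is scalar, this proves \eqref{kalman}.

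Let $\rho\geq0$ satisfy $B^*\rho=0$, and suppose that its support contains the ancestors of its elements. The support does not contain $y_k$, which is an ancestor of every $f_l$ and every $y_l$. So it contains none of these, and $B^*\rho=0$ then gives $\rho=0$. By Proposition~\ref{prop:H}, $\Lambda_+=+\infty$.

\emph{Step 2: every level is critical.} Taking $F_l=1$ and all the other components equal to zero gives a $J_l$-barrier of rate $\sigma_l$. Now let $\phi$ be a $J_l$-barrier of rate $\lambda>\sigma_l$. We show that $\phi\leq0$, which contradicts $\Lambda_+=+\infty$. We use the maximum principle in the following form: if $b>0$ and $(\alpha\Delta-b)g\geq0$, then $g\leq0$. It holds for measures, by duality with the positive resolvent.

For $j<l$, the first two expressions in \eqref{adj} with index $j$ vanish. Test them with the nonconstant Neumann eigenfunctions. Since $\sigma_j-\lambda<\alpha\nu_1$, we find by induction that $F_j$ and $G_j$ are constant for $j<l$. These constants all vanish unless $\lambda=\sigma_i$ for some $i<l$. In that case the same equations give
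\[
F_j=0\ \ (j<l),\qquad G_j=0\ \ (j<i),\qquad G_j=\frac{G_{j-1}}{\sigma_i-\sigma_j}\ \ (i<j<l).
\]
Moreover $PH_i\geq0$ and $\lambda>0$, so $H_i\leq0$. As $G_i=H_i$ in $\omega$, the constant $G_i$ is nonpositive. In all cases, $F_j=0$ and $G_j\leq0$ for $j<l$.

For $j\geq l$ we have $\lambda>\sigma_j$. The maximum principle gives $F_j\leq0$, and then $G_j\leq0$ by induction. Finally $PH_j\geq-F_j\geq0$ gives $H_j\leq0$ for every $j$. Thus $\Lambda_l=\sigma_l$ for all $l$, and Theorem~\ref{thm:main} gives the upper bound.

\emph{Step 3: the lower bound.} Let $\Yfo=\one$. Let $Y^0$ have all its components equal to $1$, except $f_1=\kappa$. Consider a nonnegative solution, with a smooth control, that reaches $\Yf$ at time $T$. Continue it by $\Yf$. Denoting spatial means by bars, set
\[
E_l=e^{-\sigma_lt}(\bar f_l-f_l^{\mathrm f}),\qquad g_l=e^{-\sigma_lt}(\bar y_l+\bar z_l)\geq0,\qquad g_l^{\mathrm f}=e^{-\sigma_lt}(y_l^{\mathrm f}+z_l^{\mathrm f}).
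\]
The target is constant in space and $y_k^{\mathrm f}=1$. For $l<k$ we have $z_l^{\mathrm f}=1$ and $(e^{-\sigma_lt}y_l^{\mathrm f})'=e^{-t}e^{-\sigma_{l+1}t}y_{l+1}^{\mathrm f}$. Hence $g_l^{\mathrm f}\leq b$ for all $l$, with a constant $b\geq1$. It follows that
\begin{equation}\label{E}
E_l'=g_l-g_l^{\mathrm f}\geq-b,\qquad E_l(0)\geq0,\qquad E_l=0\ \text{ on }[T,\infty).
\end{equation}
Let $M_l=\max E_l$. Then $M_1\geq\kappa-1$ and $T\geq M_k/b$.

Let $l<k$. The control cancels in the equation for $y_l+z_l$, so
\[
g_l'=e^{-\sigma_lt}(\bar y_{l+1}-\sigma_l\bar z_l)\leq e^{-t}g_{l+1},\qquad(g_l^{\mathrm f})'\geq-\sigma_le^{-\sigma_lt}\geq-ke^{-t}.
\]
Consequently $E_l''\leq e^{-t}(E_{l+1}'+b+k)$. Integrate from $t$ to $\infty$ by parts, using $-bt\leq E_{l+1}(t)\leq M_{l+1}$. This gives
\[
-E_l'(t)\leq e^{-t}(M_{l+1}+bt+b+k).
\]
A second integration yields
\[
E_l(t)\leq e^{-t}(M_{l+1}+bt+2b+k).
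\]
If $M_l\geq1$, then \eqref{E} shows that $E_l(t)\geq1$ at some time $t\geq(M_l-1)/b$. At that time, $M_{l+1}\geq e^t-bt-2b-k$. Hence $M_{l+1}\geq\exp(M_l/(2b))$ as soon as $M_l$ is large. Iterating from $M_1\geq\kappa-1$, we obtain $T\geq\exp_{k-1}(c\kappa)$ for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irr}]
Normalize $\sigma_1=0$. The vector $p$ is a $J_1$-profile of rate $0$, so $\Lambda_1<0$ by Lemma~\ref{lem:alt}. Proposition~\ref{prop:H} gives $\Lambda_+>0$.

The eigenvalues of $L$ are those of the matrices $A-\nu_jD$, and $s(A-\nu_jD)\leq-\nu_1\min_id_i$ for $j\geq1$. Thus $0$ is a simple and strictly dominant eigenvalue of $L$, with projection $\xi\mapsto\mathcal M(\xi)p$. For $\xi\geq0$ we have $\|S(1)\xi\|\leq C\|\xi\|_{L^1}\leq C\mathcal M(\xi)$. Hence, for some $\delta>0$,
\[
\|S(t)\xi-\mathcal M(\xi)p\|\leq Ce^{-\delta t}\mathcal M(\xi)\qquad\text{for }t\geq1 .
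\]
By \eqref{N}, there is a time $t_*$, independent of the nonzero datum $\xi\geq0$, with the following property. Starting at any time $t\geq t_*$, one can pass from the free trajectory $S(\cdot)\xi$ to the steady state $\mathcal M(\xi)p$, or back, in unit time and with a positive state. By Lemma~\ref{lem:smooth} and scaling, it remains to join $p$ to $\eta p$ by a positive trajectory.

Fix $\lambda_-\in(\Lambda_1,0)$ and $\lambda_+\in(0,\Lambda_+)$, and $J_1$-profiles $v_\pm$ with these rates. Using Lemma~\ref{lem:stair}, go from $p$ to a multiple of $v_-$, and follow its exponential trajectory for a time $t_-\geq0$. Then go to a multiple of $v_+$, and follow its exponential trajectory for a time $t_+\geq0$. Finally return to a multiple of $p$. This takes the time $C+t_-+t_+$ and ends at $c\,e^{\lambda_-t_-+\lambda_+t_+}p$, where $c$ and $C$ do not depend on $t_\pm$. Choose $t_\pm$, one of them zero, so that the final state is $\eta p$. We obtain
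\begin{equation}\label{irrup}
\Theta(\eta)\leq C(\lambda_-,\lambda_+)+\max\Big(\frac{\log\eta}{\lambda_-},\frac{\log\eta}{\lambda_+}\Big).
\end{equation}

Conversely, let $\phi$ be a barrier of rate $\lambda\neq0$. By \eqref{obs}, $-\lambda\langle\phi,p\rangle=\langle\mu,p\rangle>0$. If a nonnegative trajectory joins $p$ to $\eta p$ in time $T$, then \eqref{dual} gives $(\eta e^{-\lambda T}-1)\langle\phi,p\rangle\geq0$. For either sign of $\lambda$, this implies
\begin{equation}\label{irrlow}
\Theta(\eta)\geq\frac{\log\eta}{\lambda}.
\end{equation}
Since the rates of barriers form a closed set, \eqref{irrlow} applies to $\lambda=\Lambda_1$ and to $\lambda=\Lambda_+$ when these are finite. Divide \eqref{irrup} by $|\log\eta|$, pass to the limit in $\eta$, and then let $\lambda_-\downarrow\Lambda_1$ and $\lambda_+\uparrow\Lambda_+$. The two limits follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
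Assumption (H) holds by Proposition~\ref{prop:H}. The index $1$ is an ancestor of every index, since otherwise some component would be independent of the control. Hence $s_1=\sigma_r$.

In case (1), let $p\geq0$ be an eigenvector of $A$ for $\sigma_1$. Then $p_1>0$, because $\sigma_1$ is not an eigenvalue of $A'$. So $p=e^{-\sigma_1}e^Ap>0$. Therefore $r=1$, and $p$ is a $J_1$-profile of rate $\sigma_1$. Lemma~\ref{lem:alt} gives $\Lambda_1<\sigma_1$.

For the other cases, let $I\subset\{2,\dots,n\}$ be nonempty and let $M$ be the corresponding principal submatrix of $A$. Complete by zeros a nonnegative eigenvector of $M^*$ for $s(M)$. As a constant function, it is a $(J_1\setminus I)$-barrier of rate $s(M)$. In case (2) we have $r=1$, and $I=\{2,\dots,n\}$ gives $\Lambda_1=\sigma_1$. In case (3), take $I=J_1\setminus J_r$. The block triangular form of $A$ gives $s(M)=\sigma_1$, so $\Lambda_r=\sigma_1>\sigma_r$. We conclude by Theorems~\ref{thm:main} and~\ref{thm:lower}.
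\end{proof}

\section{Discussion and open problems}\label{sec:open}

Under (H), the numbers $\sigma_l-\Lambda_l$ decide whether nonnegative controllability holds, and whether it holds in logarithmic time. When several of them vanish, a system can be controllable and still require an extremely long time. Example \eqref{example} shows why. An excess at a critical level can only be removed slowly. By the time it has been removed, the fast components are exponentially larger than the slow ones, and the last correction passes an excess of that size to the next level.

\medskip
\textbf{Systems that violate (H).} By Proposition~\ref{prop:H}, such a system has several levels and a nonnegative combination of species that the control leaves unchanged. Theorem~\ref{thm:general} applies to it, but gives no estimate of the time. We do not know whether $\cT$, when finite, is always bounded by a tower of exponentials.

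\medskip
\textbf{The exact order for a given system.} The height in \eqref{upper} is optimal over the class of systems with $k$ critical levels. It is not attained by each of them: a product of decoupled copies of \eqref{example} with $k=1$, shifted to different levels, is controlled in polynomial time. It would be interesting to read the true height from the couplings. The sharp exponent for $k=1$, and the sharp constant for reducible systems with $k=0$, are also open.

\medskip
\textbf{Other settings.} Our construction relies on exponential solutions and on the spectral decomposition of $L$. Other boundary conditions would require a weighted version of $X$. Time-dependent coefficients would require a substitute for the levels. We have treated neither case.

\begin{thebibliography}{99}

\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos, A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems, \emph{J. Evol. Equ.} 9 (2009), 267--291.

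\bibitem{AFO} J.-P. Aubin, H. Frankowska and C. Olech, Controllability of convex processes, \emph{SIAM J. Control Optim.} 24 (1986), 1192--1211.

\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{BWZ} U. Biccari, M. Warma and E. Zuazua, Controllability of the one-dimensional fractional heat equation under positivity constraints, arXiv:1905.06554.

\bibitem{Br} R. F. Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10 (1972), 339--353.

\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43 (2004), 549--569.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{HC} W. P. M. H. Heemels and M. K. Camlibel, Controllability of linear systems with input and state constraints, in \emph{46th IEEE Conference on Decision and Control}, 2007.

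\bibitem{LM} P. Lissy and C. Moreau, State-constrained controllability of linear reaction-diffusion systems, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 70; arXiv:2011.04165.

\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints, \emph{Math. Models Methods Appl. Sci.} 27 (2017), 1587--1644.

\bibitem{LTZ2} J. Loh\'eac, E. Tr\'elat and E. Zuazua, Minimal controllability time for finite-dimensional control systems under state constraints, \emph{Automatica} 96 (2018), 380--392.

\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity constraints of semilinear heat equations, \emph{Math. Control Relat. Fields} 8 (2018), 935--964; arXiv:1711.07678.

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations, \emph{J. Math. Pures Appl.} 143 (2020), 345--375.

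\bibitem{SB} W. E. Schmitendorf and B. R. Barmish, Null controllability of linear systems with constrained controls, \emph{SIAM J. Control Optim.} 18 (1980), 327--345.

\end{thebibliography}

\end{document}
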